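\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\mn}{{\rm min}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\begin{frontmatter}

\title{Weighted approximations of Lov\'asz extensions and the generalized Pareto laws}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Marichal and Mathonet found a closed form for the least squares approximation of a Lov\'asz extension by Lov\'asz extensions of degree at most $k$, when the variables are independent and uniform on $[0,1]$. We extend their formula to independent variables with any common generalized Pareto law of finite variance, and we compute the exact error. We then prove a converse. Among independent variables with a common nondegenerate law of finite variance, a formula of this type, in which the coefficient of a set involves only its supersets and does not depend on the number of variables, exists for all degrees exactly for the affine images of these laws and for the two-point laws. For every other such law, the induced interaction index violates the null player property at all sufficiently large orders. We also give a determinantal formula for all nondegenerate exchangeable variables of finite variance.
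\end{abstract}

\begin{keyword}
Lov\'asz extension \sep discrete Choquet integral \sep weighted least squares approximation \sep generalized Pareto distribution \sep interaction index.
\end{keyword}
\end{frontmatter}

\section{Introduction and problem setting}

A set function $v:2^N\to\R$ on $N:=\{1,\ldots,n\}$ may describe the worth of coalitions of players or the weight of groups of criteria. In both cases it is conveniently encoded by its M\"obius transform $a$, defined by $v(S)=\sum_{T\subseteq S}a(T)$. The {\em Lov\'asz extension}\/ \cite{Lov83} of the corresponding pseudo-Boolean function $f$ is the min-polynomial
$$
\hat f(\bx)=\sum_{S\subseteq N}a(S)\,\mn_S(\bx)\qquad(\bx\in\R^n),
$$
where $\mn_S(\bx):=\min_{i\in S}x_i$ and $\mn_\varnothing:=1$. When $v$ is a capacity, $\hat f$ is its Choquet integral. The {\em degree}\/ of $\hat f$, or of $v$, is the largest size of a set $S$ with $a(S)\neq0$.

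Since $\hat f$ has $2^n$ coefficients, one often replaces it by a function of lower degree. For pseudo-Boolean functions, the least squares version of this problem was posed by Hammer and Holzman \cite{HamHol92} and solved in every degree by Grabisch et al.\ \cite{GraMarRou00}. For Lov\'asz extensions it was solved by Marichal and Mathonet \cite{MarMat08}. Their main theorem states that the min-polynomial of degree at most $k$ closest to $\hat f$ in $L^2([0,1]^n)$ has the coefficients
\begin{equation}\label{eq:MM}
a_k(S)=a(S)+(-1)^{k+|S|}\sum_{\substack{T\supseteq S\\ |T|>k}}
\frac{\binom{k+|S|+1}{k+1}\binom{|T|-|S|-1}{k-|S|}}{\binom{k+|T|+1}{k+1}}\,a(T).
\end{equation}

This formula treats the inputs as independent and uniform, which scores and losses need not be. On $\{0,1\}^n$, other weights have been studied in detail. Ding et al.\ \cite{Din08,Din10} and Marichal and Mathonet \cite{MarMat11a} dealt with product measures, and Tsai et al.\ \cite{Tsa23} studied the axioms satisfied by weighted approximations. Less is known for Lov\'asz extensions. Ding and Lax \cite{DinLax} considered linear approximations under independent beta laws and gave an explicit formula for $n=2$. Kojadinovic and Marichal \cite{KojMar09} computed moments of Choquet integrals of non-uniform samples. Approximations on $[0,1]^n$ by multilinear polynomials were treated in \cite{MarMat11b}. We know of no earlier analog of (\ref{eq:MM}) in all degrees for a non-uniform continuous law.

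In this paper we take a random vector $\bX=(X_1,\ldots,X_n)$ with finite second moments and minimize
$$
\E\big[(\hat f(\bX)-\hat g(\bX))^2\big]
$$
over the min-polynomials $\hat g$ of degree at most $k$. In Section 2 we first solve this problem for every nondegenerate exchangeable $\bX$, using determinants of order at most $k+1$. In general $a_k(S)$ then depends on $n$ and on coefficients $a(T)$ with $T\not\supseteq S$. We next show that neither dependence occurs when the $X_i$ are independent and identically distributed (i.i.d.) with a generalized Pareto law of finite variance. For these laws we obtain a closed form containing (\ref{eq:MM}) as a special case (Theorem~\ref{thm:main}) and the exact error (Theorem~\ref{thm:error}). Up to affine maps, this covers the exponential law, the Pareto laws of finite variance, and the beta laws with one parameter equal to $1$.

In Section 3 we determine how far such a formula can go (Theorem~\ref{thm:char}). For i.i.d.\ variables with a nondegenerate law of finite variance, it exists in all degrees only for the affine images of generalized Pareto laws and for the two-point laws. No regularity of the law is assumed. In fact, these laws are already singled out by the null player property of the induced interaction index at infinitely many orders.

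As in \cite{MarMat08}, the sizes of sets $J,R,S,T,\ldots$ are written $j,r,s,t,\ldots$ We put $(z)_k:=z(z+1)\cdots(z+k-1)$ and $(z)_0:=1$, and $\mathbf{1}[\,\cdot\,]$ is the indicator of a condition.

\section{Weighted approximations of Lov\'asz extensions}

Let $V_k$ be the span of the functions $\mn_S$ with $S\subseteq N$ and $s\leqslant k$. We equip $V_n$ with the form
$$
\langle\hat f,\hat g\rangle:=\E[\hat f(\bX)\,\hat g(\bX)],
$$
and we call $\bX$ {\em nondegenerate}\/ if this form is positive definite.

This holds when the $X_i$ are i.i.d.\ with a law that is nondegenerate, that is, not a point mass. Indeed, if $x<y$ lie in the support, a min-polynomial of norm zero vanishes on $\{x,y\}^n$ by continuity. On that set, $\mn_S(\bx)=x+(y-x)\prod_{i\in S}\mathbf{1}[x_i=y]$ for $S\neq\varnothing$, and these functions and the constant $1$ are linearly independent.

\begin{defn}
Let $\bX$ be nondegenerate and let $A_k$ be the orthogonal projector of $V_n$ onto $V_k$. The {\em best $k$th approximation}\/ of $\hat f\in V_n$ is
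$$
A_k(\hat f)=\sum_{s\leqslant k}a_k(S)\,\mn_S.
$$
\end{defn}

Suppose first that $\bX$ is exchangeable, so that $\langle\mn_S,\mn_T\rangle=g(s,t,|S\cap T|)$ for some function $g$. The normal equations can then be solved by the standard block diagonalization of permutation invariant matrices (see Schrijver \cite{Sch05}). For $j\leqslant s,t\leqslant n-j$, let $H_j(s,t,r)$ be the coefficient of $z^ry^{t-j}$ in
$$
(z-1)^j(1+zy)^{s-j}(1+y)^{n-s-j},
$$
and put $g_j(s,t):=\sum_rH_j(s,t,r)\,g(s,t,r)$. Let $M_j$ be the matrix $(g_j(l,m))$ with $j\leqslant l,m\leqslant\min(k,n-j)$. Let $M_j^{s,t}$ be obtained from it by replacing the column of index $s$ with $(g_j(l,t))_l$. Finally, put $d_j:=\binom nj-\binom n{j-1}$.

\begin{prop}\label{prop:exch}
If $\bX$ is exchangeable and nondegenerate, then for $s\leqslant k$ we have $a_k(S)=\sum_{T\subseteq N}c(s,t,|S\cap T|)\,a(T)$, where
$$
c(s,t,r)=\frac1{\binom ns\binom sr\binom{n-s}{t-r}}
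\sum_{j=0}^{\min(s,t,n-s,n-t)}d_j\,H_j(t,s,r)\,\frac{\det M_j^{s,t}}{\det M_j}\,.
$$
\end{prop}

\begin{pf*}{Proof.}
Let $\mathcal H_j$ be the span of the set functions
$$
\xi(S)=\prod_{l=1}^j\big(\mathbf{1}[i_l\in S]-\mathbf{1}[i_l'\in S]\big),
$$
where the $2j$ indices are distinct. Write $\xi_s$ for the function equal to $\xi$ on sets of size $s$ and to $0$ elsewhere. We use the following classical facts (see for instance \cite{Fil16}). The space $\mathcal H_j$ has dimension $d_j$, the map $\xi\mapsto\xi_s$ is injective for $j\leqslant s\leqslant n-j$ and zero otherwise, and the space of all set functions is the direct sum of the images of these maps.

Let $E_{s,t,r}$ be the $0/1$ matrix of the pairs $(S,T)$ of sizes $s,t$ with $|S\cap T|=r$. Expanding $\sum_Tz^{|S\cap T|}y^{|T|}\xi(T)$ as a product over the $j$ pairs and the remaining indices gives $E_{s,t,r}\,\xi_t=H_j(s,t,r)\,\xi_s$. Hence the Gram matrix maps $\xi_t$ to $\sum_lg_j(l,t)\xi_l$. For $j\leqslant k$, the matrix $M_j$ therefore represents the Gram matrix of $V_k$ on an invariant subspace, so it is invertible. By Cramer's rule, the map $C:a\mapsto a_k$ sends $\xi_t$ to $\sum_m(\det M_j^{m,t}/\det M_j)\,\xi_m$.

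By exchangeability the entries of $C$ have the form $c(s,t,|S\cap T|)$. The trace of $CE_{t,s,r}$ is thus $\binom ns\binom sr\binom{n-s}{t-r}c(s,t,r)$. Computed in the direct sum above, it is the stated sum over $j$.\qed
\end{pf*}

We now turn to the laws for which the determinants can be dispensed with. The {\em generalized Pareto law}\/ $\mu_\gamma$ is defined by
$$
\Pr(X>x)=(1-\gamma x)_+^{1/\gamma}\qquad(x\geqslant0),
$$
read as $e^{-x}$ if $\gamma=0$. It is uniform on $[0,1]$ for $\gamma=1$ and has a Pareto tail for $\gamma<0$. Its variance is finite exactly when $\gamma>-1/2$. Until Theorem~\ref{thm:error} included, the $X_i$ are i.i.d.\ with law $\mu_\gamma$ and $\gamma>-1/2$. We set
$$
w_0:=1,\qquad w_s:=s+\gamma\quad(s\geqslant1),\qquad e_S:=w_s\,\mn_S.
$$

Three lemmas lead to the solution. The first two show that $\langle e_J,e_R\rangle$, multiplied by a suitable factor, is a set function of low degree in $J$. The third recovers such a function from its values on small sets.

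\begin{lem}\label{lem:gram}
For all $S,T\subseteq N$,
$$
\langle e_S,e_T\rangle=1+\frac{|S\cap T|}{|S\cup T|+2\gamma}\,,
$$
where the fraction is read as $0$ if $S\cap T=\varnothing$.
\end{lem}

\begin{pf*}{Proof.}
The substitution $p=\Pr(X_1>x)$ gives $dx=-p^{\gamma-1}dp$. For $S\neq\varnothing$ we get $\E[\mn_S]=\int_0^1p^{s+\gamma-1}dp=1/w_s$. This settles the case where one of the sets is empty. Otherwise put $u:=|S\cup T|$ and integrate $\Pr(\mn_S>x,\ \mn_T>y)$ over $x,y\geqslant0$. The region $x<y$ contributes
$$
\int_0^1\!\int_0^pp^{u-t+\gamma-1}q^{t+\gamma-1}\,dq\,dp=\frac1{w_t(u+2\gamma)}\,,
$$
and the region $x>y$ contributes $1/(w_s(u+2\gamma))$. Hence $\langle e_S,e_T\rangle=(s+t+2\gamma)/(u+2\gamma)$.\qed
\end{pf*}

The next lemma extends a cancellation observed for $\gamma=1$ in \cite[Appendix B]{MarMat08}.

\begin{lem}\label{lem:degree}
Let $R\subseteq N$ with $r\leqslant k+1$, and put $F_R(J):=(j+2\gamma)_k\,\langle e_J,e_R\rangle$. With $x:=|J\cap R|$ and $y:=|J\setminus R|$, we have
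\begin{equation}\label{eq:FR}
F_R(J)=(x+y+2\gamma)_k+\sum_{i=1}^r\binom xi\frac{i\,k!}{(k-i+1)!}\,\frac{(y+2\gamma+i)_{k-i+1}}{y+2\gamma+r}\,.
\end{equation}
If $r\leqslant k$, the set function $F_R$ has degree at most $k$.
\end{lem}

\begin{pf*}{Proof.}
The formula is clear for $x=0$. For $x\geqslant1$, Lemma~\ref{lem:gram} gives
$$
F_R(J)=(x+y+2\gamma)_k\Big(1+\frac x{y+2\gamma+r}\Big).
$$
The $l$th forward difference of $(z)_k$ is $\frac{k!}{(k-l)!}(z+l)_{k-l}$. Newton's formula at $z=y+2\gamma+1$ therefore reads
$$
(x+y+2\gamma)_k=\sum_{i=1}^x\binom{x-1}{i-1}\frac{k!}{(k-i+1)!}\,(y+2\gamma+i)_{k-i+1}.
$$
Since $x\binom{x-1}{i-1}=i\binom xi$, we obtain (\ref{eq:FR}).

If $i\leqslant r\leqslant k$, the product $(y+2\gamma+i)\cdots(y+2\gamma+k)$ contains the factor $y+2\gamma+r$. Then (\ref{eq:FR}) is a polynomial of total degree at most $k$ in $x$ and $y$, both of which are linear in the indicator vector of $J$.\qed
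\end{pf*}

\begin{lem}\label{lem:interp}
If a set function $F$ has degree at most $k$ and $t>k$, then
$$
F(T)=\sum_{\substack{S\subseteq T\\ s\leqslant k}}(-1)^{k-s}\binom{t-s-1}{k-s}F(S).
$$
\end{lem}

\begin{pf*}{Proof.}
It suffices to check this classical identity for $F(S)=\mathbf{1}[J\subseteq S]$ with $j\leqslant k$. If $J\not\subseteq T$, both sides vanish. Otherwise the right-hand side is
$$
\sum_{s=j}^k(-1)^{k-s}\binom{t-j}{s-j}\binom{t-s-1}{k-s}
=\sum_{s=j}^k\ \prod_{\substack{j\leqslant l\leqslant k\\ l\neq s}}\frac{t-l}{s-l}=1,
$$
by Lagrange interpolation of the constant $1$.\qed
\end{pf*}

We can now state the extension of (\ref{eq:MM}).

\begin{thm}\label{thm:main}
Let the $X_i$ be i.i.d.\ with law $\mu_\gamma$, $\gamma>-1/2$. For all $\hat f\in V_n$ and $s\leqslant k\leqslant n$,
\begin{equation}\label{eq:main}
a_k(S)=a(S)+(-1)^{k+s}\sum_{\substack{T\supseteq S\\ t>k}}\binom{t-s-1}{k-s}\,
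\frac{w_s\,(s+2\gamma)_k}{w_t\,(t+2\gamma)_k}\,a(T).
\end{equation}
\end{thm}

\begin{pf*}{Proof.}
Let $t>k$. By Lemma~\ref{lem:degree}, Lemma~\ref{lem:interp} applies to $F_R$ whenever $r\leqslant k$. It says that
\begin{equation}\label{eq:resid}
(t+2\gamma)_k\,e_T-\sum_{\substack{S\subseteq T\\ s\leqslant k}}(-1)^{k-s}\binom{t-s-1}{k-s}(s+2\gamma)_k\,e_S
\end{equation}
is orthogonal to $e_R$. Thus (\ref{eq:resid}) is orthogonal to $V_k$, and dividing it by $w_t(t+2\gamma)_k>0$ gives $\mn_T-A_k(\mn_T)$. Since $A_k(\mn_T)=\mn_T$ for $t\leqslant k$, the result follows by linearity.\qed
\end{pf*}

For $\gamma=1$ we have $w_s(s+2)_k=(k+1)!\binom{k+s+1}{k+1}$, and (\ref{eq:main}) becomes (\ref{eq:MM}). The same computation also gives the error in terms of the leading coefficients $a_s(S)$.

\begin{thm}\label{thm:error}
Under the assumptions of Theorem~\ref{thm:main},
$$
\|\hat f-A_k(\hat f)\|^2=\sum_{m=k+1}^n\ \sum_{\substack{S,T\subseteq N\\ s=t=m}}\kappa_m(|S\cap T|)\,a_m(S)\,a_m(T),
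$$
where
$$
\kappa_m(i):=\frac{i\,(m-1)!\,(m-i)!}{(m+\gamma)^2\,(m+2\gamma)_{m-1}\,(m+2\gamma)_{m-i+1}}\,.
$$
\end{thm}

\begin{pf*}{Proof.}
The function $\hat f-A_k(\hat f)$ is the orthogonal sum, over $m>k$, of
$$
A_m(\hat f)-A_{m-1}(A_m(\hat f))=\sum_{s=m}a_m(S)\,\varepsilon_S,
$$
where $\varepsilon_S:=\mn_S-A_{m-1}(\mn_S)$. Let $s=t=m$, $i:=|S\cap T|$ and $d:=m-i$. Using (\ref{eq:resid}) and $F_T$ in degree $m-1$, we get
$$
w_m^2\,(m+2\gamma)_{m-1}\,\langle\varepsilon_S,\varepsilon_T\rangle=\sum_{J\subseteq S}(-1)^{m-j}F_T(J).
$$
The right-hand side is the forward difference $\Delta_x^i\Delta_y^d$ of (\ref{eq:FR}) at $x=y=0$. This operator annihilates the first term, which has degree $m-1$, and selects the term of index $i$ in the sum. The result is $0$ if $i=0$. Otherwise it is
$$
\frac{i\,(m-1)!}{d!}\,\Big[\Delta_y^d\,\frac{(y+2\gamma+i)_d}{y+2\gamma+m}\Big]_{y=0}.
$$
Up to a polynomial of degree less than $d$, the last fraction equals $(-1)^dd!/(y+2\gamma+m)$. Its $d$th difference at $0$ is therefore $d!^2/(m+2\gamma)_{d+1}$. Hence $\langle\varepsilon_S,\varepsilon_T\rangle=\kappa_m(i)$.\qed
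\end{pf*}

\begin{exmp}
Take standard exponential variables ($\gamma=0$) and $\hat f(\bx)=\min\{x_1,x_2,x_3\}$. For every $n\geqslant3$ we have $A_0\hat f=\frac13$, $A_1\hat f=\frac19(x_1+x_2+x_3)$ and
$$
A_2\hat f=\frac13\sum_{1\leqslant i<j\leqslant3}\min\{x_i,x_j\}-\frac1{18}(x_1+x_2+x_3).
$$
The squared errors are $\frac19$, $\frac2{27}$ and $\frac1{54}$.
\end{exmp}

We end this section with the property of (\ref{eq:main}) that will be characterized below.

\begin{defn}
A nondegenerate law $\mu$ of finite variance is {\em local}\/ if there are numbers $c_k(s,t)$, independent of $n$, such that for i.i.d.\ variables with law $\mu$,
$$
a_k(S)=\sum_{T\supseteq S}c_k(s,t)\,a(T)\qquad(\hat f\in V_n,\ s\leqslant k\leqslant n).
$$
\end{defn}

\begin{prop}\label{prop:local}
The two-point laws are local. So are the images of $\mu_\gamma$, $\gamma>-1/2$, under the maps $x\mapsto\theta+\lambda x$ with $\lambda\neq0$.
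\end{prop}

\begin{pf*}{Proof.}
Let $V_k(T)$ be the span of the $\mn_S$ with $S\subseteq T$ and $s\leqslant k$. Locality is equivalent to $A_k(\mn_T)\in V_k(T)$ for all $n$, $k$ and $T$. Indeed, in that case $A_k(\mn_T)$ is also the projection onto $V_k(T)$, which is independent of $n$ and symmetric in the variables of $T$.

This condition holds for $\mu_\gamma$ by Theorem~\ref{thm:main}. For a Bernoulli law of mean $\pi$ it follows from the orthogonality of the products $\prod_{i\in S}(x_i-\pi)$, as in \cite{Din10,MarMat11a}. Finally, the substitutions $x_i\mapsto\theta+\lambda x_i$ preserve every $V_k(T)$, and hence the condition. This is clear for $\lambda>0$. For $\lambda<0$ it follows from $\mn_S(-\bx)=\sum_{\varnothing\neq J\subseteq S}(-1)^j\,\mn_J(\bx)$, valid for $S\neq\varnothing$.\qed
\end{pf*}

For instance, if $\gamma>0$, scaling $\mu_\gamma$ by $\gamma$ gives the beta law with parameters $(1,1/\gamma)$. For this law, (\ref{eq:main}) holds with $w_0$ replaced by $\gamma$.

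\section{The induced interaction index}

In this section the $X_i$ are i.i.d.\ with an arbitrary nondegenerate law $\mu$ of finite variance. The Banzhaf interaction index consists of the leading coefficients of the approximations of a pseudo-Boolean function \cite{GraMarRou00}, and the index $I_M$ of \cite{MarMat08} arises in the same way from (\ref{eq:MM}). We follow this construction.

\begin{defn}
For $S\neq\varnothing$, put $I_\mu(v,S):=a_s(S)$.
\end{defn}

A player $i$ is {\em null}\/ in $v$ if $v(T\cup\{i\})=v(T)$ for all $T$, or equivalently if $a(T)=0$ whenever $i\in T$. We say that $I_\mu$ has the {\em null player property of order $k$}\/ if, for all $n$ and $v$, we have $I_\mu(v,S)=0$ whenever $s=k$ and $S$ contains a null player.

A stronger requirement is that $I_\mu$ be {\em cardinal-probabilistic}\/ \cite{FujKojMar06}. We use this notion in its integral form: for each $s\geqslant1$ there is a probability measure $F_s$ on $[0,1]$ such that, for all $n$,
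\begin{equation}\label{eq:cp}
I_\mu(v,S)=\sum_{T\subseteq N\setminus S}\Big[\int_0^1x^t(1-x)^{n-s-t}\,dF_s(x)\Big]\Delta_Sv(T).
\end{equation}
Here $\Delta_Sv(T):=\sum_{R\subseteq S}(-1)^{s-r}v(R\cup T)=\sum_{J\subseteq T}a(S\cup J)$. By the binomial theorem, (\ref{eq:cp}) is equivalent to
\begin{equation}\label{eq:cpa}
I_\mu(v,S)=\sum_{T\supseteq S}\Big[\int_0^1x^{t-s}\,dF_s(x)\Big]a(T).
\end{equation}

\begin{cor}
For $\gamma>-1/2$, the index $I_{\mu_\gamma}$ is cardinal-probabilistic. The measure $F_s$ is the law of a product of two independent beta variables with parameters $(s+\gamma,1)$ and $(s+2\gamma,s)$.
\end{cor}

\begin{pf*}{Proof.}
The moments of order $t-s$ of these variables are $w_s/w_t$ and $(s+2\gamma)_s/(t+2\gamma)_s$. Now take $k=s$ in (\ref{eq:main}).\qed
\end{pf*}

For exponential variables, the resulting power index is $\sum_{T\ni i}a(T)/t^2$. The Shapley value, by comparison, is $\sum_{T\ni i}a(T)/t$.

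To treat a general law we pass to the quantile scale. Put $G(x):=\Pr(X_1>x)$ and, for $0<p<1$, put $Q(p):=\inf\{x\mid G(x)\leqslant p\}$. Then $\mu$ is the image of the uniform law under $Q$. Let $\nu$ be the image under $G$ of Lebesgue measure on $\{0<G<1\}$. It is a nonzero measure on $(0,1)$, and
\begin{equation}\label{eq:nu}
\nu((p,p'])=Q(p)-Q(p')\qquad(0<p<p'<1).
\end{equation}
Set $\sigma(p):=p(1-p)$ and $K(p,q):=\min(p,q)-pq$, so that $0<K(p,q)\leqslant\sigma(q)$ on $(0,1)^2$. Note that $\int\sigma\,d\nu=\int G(1-G)\,dx<\infty$. For $j\geqslant1$ and polynomials $g,h$, define
$$
B_j(g,h):=\iint K(p,q)^j\,g(p)\,h(q)\,d\nu(p)\,d\nu(q).
$$

\begin{lem}\label{lem:cov}
These integrals converge absolutely, and for all $S,T\subseteq N$,
$$
\Cov(\mn_S,\mn_T)=\sum_{\varnothing\neq J\subseteq S\cap T}B_j(p^{s-j},p^{t-j}).
$$
\end{lem}

\begin{pf*}{Proof.}
We may assume that $S$ and $T$ are nonempty. Hoeffding's identity \cite{Leh66} states that the covariance of square integrable variables $Y,Z$ is the integral over $\R^2$ of $\Pr(Y>x,Z>y)-\Pr(Y>x)\Pr(Z>y)$. With $p=G(x)$, $q=G(y)$ and $r=|S\cap T|$, the integrand for $\mn_S$ and $\mn_T$ is
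$$
p^{s-r}q^{t-r}\big[(K+pq)^r-(pq)^r\big]=\sum_{j=1}^r\binom rjK^jp^{s-j}q^{t-j}.
$$
All terms are nonnegative, which gives the formula. In particular $B_1(1,1)$ is the variance of $\mu$, which gives the convergence.\qed
\end{pf*}

The next lemma turns the null player property into a statement on polynomials: orthogonality for $B_j$ passes to the derivative, for $B_{j+1}$. The lemma after it finds the measures that allow this. The pattern is that of Hahn's characterization of the classical orthogonal polynomials \cite{Hah35}, although our forms are double integrals and his theorem does not apply to them.

\begin{lem}\label{lem:poly}
Suppose that $I_\mu$ has the null player property of order $k=j+1\geqslant2$. Let $t>k$, $n=t+k$ and $T=\{1,\ldots,t\}$, and let $c$ be the coefficient of $\mn_{\{1,\ldots,k\}}$ in $A_k(\mn_T)$. Then, for some $c'\in\R$, the polynomial $P(p):=p^{t-j}-c\,(t-j)\,p-c'$ satisfies
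$$
B_j(P,1)=B_j(P,p)=B_{j+1}(P',1)=0.
$$
\end{lem}

\begin{pf*}{Proof.}
The proof is given in Appendix A.\qed
\end{pf*}

\begin{lem}\label{lem:rigid}
Suppose that $I_\mu$ has the null player property of infinitely many orders and that $\nu$ is not concentrated at one point. Then $\nu$ has density $\lambda p^{\gamma-1}$ or $\lambda(1-p)^{\gamma-1}$ for some $\lambda>0$ and $\gamma\in\R$.
\end{lem}

\begin{pf*}{Proof.}
The proof is given in Appendix B.\qed
\end{pf*}

We now obtain the converse of Theorem~\ref{thm:main}. It is in the spirit of the theorem of El-Dakkak and Peccati \cite{ElDPec08}, who characterized the exchangeable binary sequences that admit Hoeffding decompositions.

\begin{thm}\label{thm:char}
Let $\mu$ be a nondegenerate law on $\R$ of finite variance. The following conditions are equivalent:
\begin{itemize}
\item[(i)] $\mu$ is local,
\item[(ii)] $I_\mu$ is cardinal-probabilistic,
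\item[(iii)] $I_\mu$ has the null player property of order $k$ for infinitely many $k$,
\item[(iv)] $\mu$ is a two-point law, or the image of some $\mu_\gamma$ with $\gamma>-1/2$ under a nonconstant affine map.
\end{itemize}
\end{thm}

\begin{pf*}{Proof.}
$(i)\Rightarrow(ii)$ Locality implies the null player property of every order. We claim that
$$
c_k(k,t)=\frac{B_k(p^{t-k},1)}{B_k(1,1)}\qquad(t\geqslant k\geqslant1).
$$
For $t=k$ both sides equal $1$. For $k=1$ the claim follows from Lemma~\ref{lem:cov}, because the $X_i$ are uncorrelated. For $t>k\geqslant2$ it is the equality $B_k(P',1)=0$ of Lemma~\ref{lem:poly}. Hence (\ref{eq:cpa}) holds with
$$
dF_k(p)=\frac{\int K(p,q)^k\,d\nu(q)}{B_k(1,1)}\,d\nu(p).
$$

$(ii)\Rightarrow(iii)$ This is immediate from (\ref{eq:cpa}).

$(iii)\Rightarrow(iv)$ If $\nu$ is concentrated at one point, then $Q$ takes two values by (\ref{eq:nu}), and $\mu$ is a two-point law. Otherwise Lemma~\ref{lem:rigid} and (\ref{eq:nu}) give
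$$
Q(p)=\theta+\lambda\,Q_\gamma(p)\qquad\mbox{or}\qquad Q(p)=\theta-\lambda\,Q_\gamma(1-p),
$$
where $Q_\gamma(p):=(1-p^\gamma)/\gamma$ and $Q_0(p):=-\log p$. Since $Q_\gamma$ maps the uniform law to $\mu_\gamma$, the law $\mu$ is an affine image of $\mu_\gamma$. Its variance is finite, so $\gamma>-1/2$.

$(iv)\Rightarrow(i)$ This is Proposition~\ref{prop:local}.\qed
\end{pf*}

\begin{rem}
Normal laws, logistic laws, and beta laws with both parameters different from $1$ do not satisfy (iv). For each of them and every sufficiently large $k$, some best $k$th approximation depends on a variable on which the approximated function does not depend. For a law with finite support of at least three points, this happens for every $k\geqslant2$, by Step 1 of Appendix B. We do not know whether finitely many orders suffice in (iii) in general.
\end{rem}

\section*{Appendix A: Proof of Lemma \ref{lem:poly}}

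Write $F:=\mn_T-A_k(\mn_T)=\sum_Ub(U)\,\mn_U$. The players outside $T$ are null in the game whose extension is $\mn_T$. By the hypothesis and by symmetry, $b(T)=1$, $b(U)=-c$ for the subsets $U$ of $T$ of size $k$, and $b(U)=0$ for all other sets of size at least $k$. Put
$$
P_R(p):=\sum_{U\supseteq R}b(U)\,p^{u-r}.
$$
Since $F$ is orthogonal to $V_k$, which contains the constants, Lemma~\ref{lem:cov} gives
\begin{equation}\label{eq:normal}
\sum_{\varnothing\neq R\subseteq S}B_r(P_R,p^{s-r})=0\qquad(s\leqslant k).
\end{equation}

Consider the $j$ disjoint pairs $\{i,t+i\}$, $1\leqslant i\leqslant j$. None of them contains $t$ or $n$. Let $\mathcal J$ be the family of the $2^j$ sets formed by choosing one element from each pair, and put $\epsilon(J):=(-1)^{|J\setminus T|}$. The only member of $\mathcal J$ contained in $T$ is $J_0:=\{1,\ldots,j\}$. We have
$$
P_{J_0}=p^{t-j}-c\,(t-j)\,p+b(J_0),
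$$
while $P_J=b(J)$ is constant for the other $J\in\mathcal J$. So $P:=\sum_{J\in\mathcal J}\epsilon(J)P_J$ has the stated form.

Let $L$ be one of the sets $\varnothing$, $\{n\}$, $\{t\}$. Take $S=J\cup L$ in (\ref{eq:normal}), multiply by $\epsilon(J)$, and sum over $J\in\mathcal J$. If $R$ misses one of the pairs, its terms cancel, since switching the choice in that pair reverses $\epsilon(J)$. Only $R=J$ and $R=J\cup L$ remain.

For $L=\varnothing$ we obtain $B_j(P,1)=0$. For $L=\{n\}$, every $P_{J\cup L}$ is zero, and we obtain $B_j(P,p)=0$. For $L=\{t\}$, the only nonzero $P_{J\cup L}$ is $P_{J_0\cup L}=p^{t-k}-c=P'/(t-j)$, and we obtain
$$
B_j(P,p)+\frac{B_{j+1}(P',1)}{t-j}=0.
$$
The three equalities follow.\qed

\section*{Appendix B: Proof of Lemma \ref{lem:rigid}}

Call $j\geqslant1$ {\em admissible}\/ if $I_\mu$ has the null player property of order $j+1$.

\medskip\noindent{\em Step 1. One admissible $j$ forces $\nu$ to have a smooth positive density.}

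With $\omega(p):=(p/(1-p))^j$ we have $K(p,q)^j=(1-p)^j(1-q)^j\min(\omega(p),\omega(q))$. By Fubini's theorem,
$$
B_j(g,g)=\int_0^\infty\Big(\int_{\{\omega>z\}}(1-p)^jg(p)\,d\nu(p)\Big)^2dz.
$$
The inner integral is right continuous in $z>0$. So $B_j(g,g)=0$ forces it to vanish for all $z>0$, and then the measure $g\nu$ is zero. Since $\nu$ is not concentrated at one point, $B_j$ is positive definite on affine functions. Hence there is an affine function $\ell_j$ such that
\begin{equation}\label{eq:parts}
B_{j+1}(g',1)=-B_j(g,\ell_j)
\end{equation}
for all affine $g$. Both sides vanish on the polynomials $P$ of Lemma~\ref{lem:poly}, and there is one such $P$ in each degree at least $2$. Thus (\ref{eq:parts}) holds for all polynomials $g$.

Put
$$
u(p):=\int K(p,q)^{j+1}\,d\nu(q),\qquad y(p):=\int K(p,q)^j\,\ell_j(q)\,d\nu(q).
$$
These functions are continuous by dominated convergence, $u$ is positive on $(0,1)$, and the measures $u\nu$ and $|y|\nu$ are finite. Equation (\ref{eq:parts}) reads $\int g'u\,d\nu=-\int gy\,d\nu$, and it extends to $g\in C^1[0,1]$ by polynomial approximation. So $(u\nu)'=y\nu$ in the sense of distributions on $(0,1)$.

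It follows that $u\nu$ has a density $W$ of bounded variation, and that $\nu$ has the density $\rho:=W/u$. Then $W$ is locally absolutely continuous with $W'=(y/u)W$. Since $\nu\neq0$, $W$ is a positive multiple of $\exp\int y/u$. In particular $\rho$ is continuous and positive. Moreover,
\begin{equation}\label{eq:u}
u=(1-p)^{j+1}\Phi+p^{j+1}\Psi,
\end{equation}
where $\Phi(p):=\int_0^pq^{j+1}\rho(q)\,dq$ and $\Psi(p):=\int_p^1(1-q)^{j+1}\rho(q)\,dq$, and
\begin{equation}\label{eq:y}
y=(1-p)^j\int_0^pq^j\ell_j\rho\,dq+p^j\int_p^1(1-q)^j\ell_j\rho\,dq.
\end{equation}
If $\rho$ is of class $C^m$, then $u$, $y$ and $W$ are of class $C^{m+1}$, and hence so is $\rho$. Therefore $\rho$ is smooth on $(0,1)$. With $\eta:=\rho'/\rho$, the equation $(u\rho)'=y\rho$ becomes
\begin{equation}\label{eq:ode}
u'+\eta u=y.
\end{equation}

\medskip\noindent{\em Step 2. The function $\sigma\eta$ is affine.}

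Fix $p\in(0,1)$ and let $Y$ be a random variable with density proportional to $q\mapsto K(p,q)^j\rho(q)$. We have $\partial_pK(p,q)=\mathbf{1}[q>p]-q$ for $q\neq p$. Dividing (\ref{eq:ode}) by $\int K(p,q)^j\rho(q)\,dq$, we get, for admissible $j$,
\begin{equation}\label{eq:prob}
(j+1)\Pr(Y>p)+\eta(p)\,\E[K(p,Y)]=\theta_j+\tau_j\,\E[Y].
\end{equation}
The constants are defined by $\theta_j+\tau_jq=\ell_j(q)+(j+1)q$ and do not depend on $p$.

Let $h$ be smooth on $(0,1)$ with $\sigma h$ integrable. As $j\to\infty$ with $p$ fixed,
\begin{eqnarray*}
\int_0^pK(p,q)^jh(q)\,dq&=&\frac{\sigma(p)^j}{j+1}\Big[p\,h(p)-\frac{p^2h'(p)}j+O(j^{-2})\Big],\\
\int_p^1K(p,q)^jh(q)\,dq&=&\frac{\sigma(p)^j}{j+1}\Big[(1-p)h(p)+\frac{(1-p)^2h'(p)}j+O(j^{-2})\Big].
\end{eqnarray*}
Indeed, the first integral is $\sigma(p)^jp\int_0^1z^jh(pz)\,dz$. In the last integral the range $z<1/2$ is exponentially small, and Taylor's formula at $z=1$ applies on the rest. The second expansion follows by symmetry. Taking $h(q)=\rho(q)$ and $h(q)=q\rho(q)$, we obtain
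\begin{eqnarray*}
\Pr(Y>p)&=&1-p+\sigma(p)\eta(p)/j+O(j^{-2}),\\
\E[Y]&=&p+(1-2p)/j+O(j^{-2}),\\
\E[K(p,Y)]&=&\sigma(p)+O(j^{-1}).
\end{eqnarray*}
Subtracting the equations (\ref{eq:prob}) at two distinct values of $p$ shows that $\tau_j=O(j)$. Hence, for each fixed $p$ and admissible $j\to\infty$,
$$
2\sigma(p)\eta(p)=\theta_j+\tau_j\Big(p+\frac{1-2p}j\Big)-(j+1)(1-p)+O(j^{-1}).
$$
So $\sigma\eta$ is a pointwise limit of affine functions, and it is affine. We may therefore write
$$
\eta(p)=\frac\alpha p-\frac\beta{1-p}\,,\qquad\rho(p)=\lambda\,p^\alpha(1-p)^\beta,
$$
with $\lambda>0$. Since $\sigma\rho$ is integrable, $\alpha,\beta>-2$.

\medskip\noindent{\em Step 3. We have $\alpha\beta=0$.}

Fix one admissible $j$ and put $\delta:=\alpha+\beta+j+1$. By (\ref{eq:u}), equation (\ref{eq:ode}) says that $y=r_1\Phi+r_2\Psi$, where
$$
r_1:=(1-p)^j\Big(\frac\alpha p-\delta\Big),\qquad r_2:=p^j\Big(\delta-\frac\beta{1-p}\Big).
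$$
Consider the operator $\mathcal Lh:=\sigma h''-(j-1)\sigma'h'-j(j-1)h$. It annihilates $p^j$ and $(1-p)^j$, so (\ref{eq:y}) gives $\mathcal Ly=-j\sigma^j\ell_j\rho$. Direct differentiation also gives
$$
\mathcal Lr_1=(j+1)\,\alpha\,\frac{(1-p)^j}{p^2}\,,\qquad
\mathcal Lr_2=-(j+1)\,\beta\,\frac{p^j}{(1-p)^2}\,.
$$
With $m:=r_1\Phi'+r_2\Psi'=-(j+1)\sigma^j\rho$, we have
$$
\mathcal Ly=(\mathcal Lr_1)\Phi+(\mathcal Lr_2)\Psi+\sigma r_1'\Phi'+\sigma r_2'\Psi'+\sigma m'-(j-1)\sigma'm.
$$
Each of the last four terms is $\sigma^j\rho$ times a polynomial. Dividing by $(j+1)\sigma^j$, we find a polynomial $\Pi$ such that
\begin{equation}\label{eq:last}
\frac{\alpha\,\Phi(p)}{p^{j+2}}-\frac{\beta\,\Psi(p)}{(1-p)^{j+2}}=\rho(p)\,\Pi(p).
\end{equation}

Suppose that $\alpha\beta\neq0$. Both $\rho$ and $\Phi/p^{j+2}$ are $p^\alpha$ times a function analytic at $0$. By (\ref{eq:last}) and $\beta\neq0$, we also have $\Psi=p^\alpha H$ with $H$ analytic at $0$. The equality $\Psi'=-(1-p)^{j+1}\rho$ becomes
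$$
\alpha H+pH'=-\lambda\,p\,(1-p)^{\beta+j+1}.
$$
Since $\alpha\neq0$, this gives $H(0)=0$ and $(\alpha+1)H'(0)=-\lambda$. Thus $\alpha\neq-1$ and
\begin{equation}\label{eq:Psi}
\Psi(p)=-\frac{\lambda\,p^{\alpha+1}}{\alpha+1}+O(p^{\alpha+2})\qquad(p\to0).
\end{equation}
As $\Psi$ is positive, we must have $\alpha<-1$. On the other hand, $\beta+j+1>0$ implies
$$
\Psi(p)\leqslant\lambda\int_p^1q^\alpha\,dq=-\frac{\lambda\,p^{\alpha+1}}{\alpha+1}+\frac\lambda{\alpha+1}\,.
$$
The last constant is negative, whereas the remainder in (\ref{eq:Psi}) tends to $0$ because $\alpha>-2$. This is a contradiction.

Hence $\beta=0$ or $\alpha=0$, and the lemma holds with $\gamma=\alpha+1$ or $\gamma=\beta+1$ respectively.\qed

\end{document}
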